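# How Many Outliers Does It Take to Control Neighbour Joining?

Claude

*Autonomous unpublished manuscript*

## Abstract

An outgroup should locate the root of a phylogeny without changing the relationships inside the ingroup. Ackerman, Brown and Loker proved that $m$ arbitrarily distant outliers can make neighbour joining return any topology on an ingroup of $m$ taxa. Their construction relies on distances that grossly violate the triangle inequality.

We prove that any topology can still be forced when the whole data set must be a metric, and we determine how many outliers this takes. If $\Delta$ is the ratio of the largest ingroup distance to the smallest, the worst-case number is $\Theta(m\log(2+\Delta/m))$.

When the triangle inequality is not required, we reduce the number of outliers from $m$ to $\lfloor m/2\rfloor-1$, and show that a linear number is necessary.

## 1 Introduction

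Neighbour joining (NJ) [9, 10] produces unrooted trees. To root one, a user adds distant taxa and observes where they attach. This is only informative if the added taxa leave the rest of the tree alone.

Ackerman, Brown and Loker [1, Theorem 5] showed that the method can fail completely. They give each ingroup taxon an outlier at distance $t$ from it and at distance $20t$ from all the others, for a very large $t$. The ingroup then copies any chosen topology from the outliers.

Such data cannot come from a metric. If two taxa differ at ten positions of an alignment, then their Hamming distances to any other sequence differ by at most ten, however remote that sequence is. One might hope, therefore, that the triangle inequality protects the ingroup.

We find how much protection it gives, up to a constant factor. A distant metric outgroup can impose any topology on any metric ingroup. When the ratio $\Delta$ between ingroup distances is $O(m)$, a linear number of outliers is enough. Beyond that point, the number required per taxon grows as $\log(\Delta/m)$. Our constructions work under every tie-breaking rule, and our lower bounds hold under the most favourable one.

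## 2 Previous work

Holland et al. [7] observed in simulations that outgroups can alter the ingroup tree found by NJ. The closest theoretical result is the theorem of [1] described above. We keep its idea of joining each taxon to an outlier that carries the target topology. That paper gives no lower bound on the number of outliers, and it closes by asking for settings in which NJ resists outgroups. Section 7 provides guarantees of this kind.

Cueto and Matsen [4] studied one added taxon under balanced minimum evolution, with no triangle inequality. They showed that it can force any caterpillar on the ingroup, but cannot produce every tree on the enlarged set. Our Lemma 3 uses widely separated scales in the manner of their Lemma 3.3.

Atteson [2] and Mihaescu et al. [8] give conditions under which NJ recovers a tree, or one of its edges, from nearly additive data. We assume no such condition. Biggio et al. [3] study heuristics that disrupt single-linkage clustering by inserting points.

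## 3 Preliminaries

A *dissimilarity* is a symmetric real function $\delta$ with $\delta(i,i)=0$. It is a *distance function* if it is nonnegative. The *spread* of a metric is the ratio of its largest distance to its smallest nonzero distance. Target trees are binary, and a *cherry* is a pair of leaves with a common neighbour.

A *state* of NJ is a set of *nodes* with a dissimilarity on them. Initially the nodes are the input points. Let $\nu$ be the number of nodes minus two, and let $r(i)=\sum_j\delta(i,j)$. A *step* chooses a pair $u,v$ that minimizes
$$Q(i,j)=\nu\,\delta(i,j)-r(i)-r(j),$$
and replaces it by a node $w$ with $\delta(w,i)=\frac12(\delta(u,i)+\delta(v,i))$. The new row sums are
$$r'(i)=r(i)-\delta(i,w),\qquad r'(w)=\tfrac12(r(u)+r(v))-\delta(u,v).\tag{1}$$
The last three nodes are attached to a common vertex. A *run* is an execution with ties broken in any way.

Multiplying $\delta$ by a positive constant does not affect the runs. We also use the following known fact.

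**Lemma 1** (Shifting [6]; see [8, Lemma 4]). *For any real function $g$, adding $g(i)+g(j)$ to $\delta(i,j)$ for all $i\ne j$ does not change the set of runs.*

In particular, the update used in [1], which also subtracts $\delta(u,v)/2$, gives the same topologies as ours.

## 4 Forcing a topology

Throughout, $(X,d)$ is an ingroup of $m\ge4$ taxa and $T$ is a tree with leaf set $X$.

**Definition 1** (Extension). *An* extension *of $d$ is a dissimilarity $\delta$ on $X\cup O$ that agrees with $d$ on $X$. The elements of $O$ are* outliers. *The extension is* $c$-distant *if every outlier is at distance at least $c$ from every other point.*

**Definition 2** (Yielding and forcing). *An extension* yields *$T$ if some run outputs a tree whose restriction to $X$ is $T$. It* forces *$T$ if every run does.*

Here is our main result. The implied constants are absolute.

**Theorem 1.**

1. *For every metric $d$ of spread at most $\Delta$, every $T$ and every $c>0$, some $c$-distant metric extension with $O(m\log(2+\Delta/m))$ outliers forces $T$.*
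2. *For every $m\ge40$ and $\Delta>1$, there are an additive metric $d$ of spread $\Delta$ and a tree $T$ such that every metric extension yielding $T$ has $\Omega(m\log(2+\Delta/m))$ outliers.*

The second result concerns the setting of [1].

**Theorem 2.**

1. *For every distance function $d$, every $T$ and every $c>0$, some $c$-distant extension with at most $\lfloor m/2\rfloor-1$ outliers forces $T$.*
2. *For every $m\ge4$ and $\Delta>1$, there are an additive metric $d$ of spread $\Delta$ and a tree $T$ such that every extension yielding $T$ has at least $m/96$ outliers.*

Call an extension *admissible* if $\delta(i,j)\le\delta(i,x)+\delta(x,j)$ whenever $x\in X$. These are the only triangle inequalities that we need to check.

**Lemma 2.** *Every extension has the same runs as some $c$-distant extension. If $d$ is a metric and the first extension is admissible, the second can be taken to be a metric.*

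*Proof.* Apply Lemma 1 with $g=0$ on $X$ and $g=G$ on $O$, for large $G$. The slack of a triangle inequality is unchanged if its middle point is in $X$, and grows by $2G$ otherwise. □

## 5 Half as many outliers suffice for arbitrary distances

Given a rooted binary tree, list its internal vertices $w_1,w_2,\ldots$ with children before parents. For each $t$, choose a pair of leaves $I_t$ whose lowest common ancestor is $w_t$. The *steering function* $\psi$ equals $\varepsilon^t$ on $I_t$ and zero on all other pairs. We always take $\varepsilon>0$ sufficiently small in terms of the total number of points.

**Lemma 3.** *Let $U$ be a set of nodes in a state, and let $\psi$ be a steering function for a rooted tree on $U$. Suppose that $\delta=-\psi+O(\varepsilon^{|U|})$ on $U$, and that $\sum_{j\notin U}\delta(i,j)$ is the same for all $i\in U$.*

*If the next $t-1$ steps create $w_1,\ldots,w_{t-1}$, then, up to a common constant and an error $O(\varepsilon^{t+1})$, a pair of nodes formed from $U$ has $Q$-value*
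$$-(\nu-2)\alpha\varepsilon^t,\qquad \alpha\varepsilon^t,\qquad\text{or}\qquad 0,$$
*according as it contains two, one or neither of the children of $w_t$. Here $\alpha>0$ does not depend on $\varepsilon$.*

*Proof.* The pairs $I_1,\ldots,I_{t-1}$ lie inside nodes and no longer contribute. The pair $I_t$ contributes $-\alpha\varepsilon^t$ to the entry between the children of $w_t$, where $\alpha$ is the product of the averaging weights of its two members. All other contributions within $U$ are $O(\varepsilon^{t+1})$. Substitute into $Q$. □

*Proof of Theorem 2(1).* Suppose that $T$ has $\chi\le\lfloor m/2\rfloor$ cherries. Root it on the pendant edge of a leaf in a cherry, so that the rooted tree has $\chi-1$ cherries. In each of these, replace one leaf $x$ by a cherry consisting of $x$ and a new outlier. Let $n$ be the new number of leaves.

Every internal vertex now has an outlier below it, so we can choose each $I_t$ to contain an outlier. Put $\delta=d$ on $X$ and $\delta=-\varepsilon^{-n}\psi$ on all other pairs.

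Apply Lemma 3 to $\varepsilon^n\delta$. While $\nu\ge3$, step $t$ creates $w_t$. In the last step $\nu=2$, and NJ joins either the intended pair or its complement. Both choices give the same unrooted tree. Lemma 2 completes the proof. □

## 6 Metric outgroups can force any topology

In this section $T$ is rooted arbitrarily, and the nonzero values of $d$ lie in $[1,\Delta]$. We first obtain $O(m\log 2\Delta)$ outliers, and then show how to save a factor of about $m$ inside the logarithm.

### 6.1 Ladders

We move each taxon away from the others gradually, by making it absorb a *ladder* of outliers. Put
$$P_t=(5/4)^t-1,\qquad p_0=0,\qquad p_{t+1}=\tfrac12+\tfrac32P_t.$$
Then $P_{t+1}=\frac12(P_t+p_{t+1})$, $P_t\le p_t$ and $p_{t+1}\ge\frac54p_t$.

The ladder at *site* $x\in X$ consists of *rungs* $x_0,\ldots,x_L$. Let $\psi$ be a steering function for $T$. The *ladder function* of $d$ is given by
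$$\beta(x_s,x_t)=\min(p_s,p_t)\quad(s\ne t),\qquad \beta(x_L,y_L)=4d(x,y)+4\psi(x,y)\le5\Delta\quad(x\ne y),$$
and is zero on all other pairs.

**Lemma 4.** *Let $P_L\ge200\Delta$ and $N\ge25m(L+1)$. Consider a state consisting of the rungs and $N$ further nodes, called spectators, with $\delta(x_s,y_t)=d(x,y)-\beta(x_s,y_t)$. Suppose that the total dissimilarity from $x_t$ to the spectators is*
$$F(x)-Np_t\quad(t<L),\qquad -F(x)-Np_L\quad(t=L),$$
*where $|F(x)|\le N\Delta$. If a run joins no spectator until the rungs form one node, then the rooted tree of that node restricts to $T$ on the rungs $x_0$.*

*Proof.* Say that site $x$ is at *stage* $t$ if $x_0,\ldots,x_t$ have been joined in order into a *head*, and its other rungs are untouched. We show by induction that each step advances one site, until all sites reach stage $L$.

Put $p(x_t)=p_t$, and extend $p$ and $\beta$ to heads by averaging. A head at stage $t$ has $p=P_t$, and $\beta(i,j)=\min(p(i),p(j))$ for two nodes at the same site.

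Write $\pi(j)$ for the site of $j$. With sums over non-spectators, let
$$R(x)=\frac1\nu\Big(F(x)+\sum_j d(x,\pi(j))\Big),\qquad h(i)=R(\pi(i))-\frac{r(i)}\nu .$$
We have $N\le\nu\le1.04N$ and $|R(x)|\le2\Delta$. The quantity $\nu h(i)$ is $Np(i)$ plus three terms:

- the sum of $\beta(i,j)$ within the site, which lies in $[0,Lp(i)]$;
- the sum of $\beta(i,j)$ over other sites, which lies in $[0,5m\Delta]$;
- a multiple of $F(\pi(i))$, of absolute value at most $2N\Delta$.

The last two occur only if $i$ contains a top rung, in which case $p(i)\ge200\Delta$. Each term is therefore at most $Np(i)/100$ in absolute value, and
$$0.95\,p(i)\le h(i)\le1.05\,p(i).$$

Call $Q/\nu$ the *cost* of a pair. Advancing site $x$ from stage $t<L$ costs at most
$$-2R(x)+0.05P_t+1.05p_{t+1}=-2R(x)+0.525+1.625P_t.\tag{2}$$
This is at most $-2R(x)+1.1p_{t+1}$. Any other pair at that site costs at least $-2R(x)+0.9p_{t+2}$, which is larger.

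A pair from distinct sites $x,y$, at stages $s,t$, costs at least
$$1-R(x)-R(y)+0.9(P_s+P_t).\tag{3}$$
If $s,t<L$, this exceeds the average of (2) over the two sites. If $s=L$, compare it with (2) at an unfinished site, choosing $y$ if $y$ is unfinished. The difference is at least $0.175P_L-8\Delta>0$. This completes the induction.

When all sites are finished, $x_L$ has weight $1/2$ in its head. The dissimilarity between heads is thus $d-\frac14(4d+4\psi)=-\psi$. Every head has the same total dissimilarity $-NP_L$ to the spectators. By Lemma 3, the heads are joined according to $T$. □

The proof compares only pairs of non-spectators. It is unaffected by adding one constant to all dissimilarities between rungs, or another constant to all the totals.

To keep spectators out of the run, we use *ballast*. This is a set $Z$ containing more than half of all the points, with $\delta(z,z')=-K$ for distinct $z,z'\in Z$. While $Z$ is untouched, the coefficient of $K$ in $Q$ is
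$$2(|Z|-1)-\nu>0,\qquad |Z|-1>0,\qquad\text{or}\qquad0,$$
for a pair with two, one or no members in $Z$. For large $K$, no ballast is joined while two other nodes remain.

**Lemma 5.** *If $d$ is a metric, some admissible extension with $O(m\log2\Delta)$ outliers forces $T$.*

*Proof.* Take the least $L$ with $P_L\ge200\Delta$. Use the ladders with $x_0=x$, together with $N=25m(L+1)$ ballast points. Fix $x^*\in X$, and for $z\in Z$ put
$$\delta(x_t,z)=d(x,x^*)-p_t\quad(t<L),\qquad \delta(x_L,z)=-d(x,x^*)-p_L.$$
Lemma 4 applies with $F(x)=Nd(x,x^*)$.

Give the ballast the site $x^*$. Then $\delta(i,j)\le d(\pi(i),\pi(j))$ for all pairs, with equality if $i\in X$. So $\delta$ is admissible. □

### 6.2 Shortening the ladders

The next construction increases every ingroup distance by about $m/L$ before the ladders are used. Each taxon first absorbs one outlier. A group of outliers called the *gate* holds the ladders back until all taxa have done so.

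Each of these first joins changes the row sums, which would disturb the order of later steps. We therefore follow it by the collapse of a small group, called a *fuse*, whose joins cancel the change exactly.

**Lemma 6.** *There is a constant $L_0$ with the following property. If $L\ge L_0$, $m\ge2^L$ and $d$ is a metric with spread at most $\Delta=(6/5)^Lm$, then some admissible extension with $O(mL)$ outliers forces $T$.*

*Proof.* Identify $X$ with $\{1,\ldots,m\}$. Asymptotic notation refers to $L\to\infty$, uniformly in $m\ge2^L$.

**Parameters.** Put
$$\Lambda=(3/2)^Lm,\qquad\lambda=m/L,\qquad\kappa=1+\lambda,\qquad J=4L.$$
Let $d'=(d+\lambda)/\kappa$ off the diagonal, and let $\beta'$ be its ladder function. The nonzero values of $d'$ lie in $[1,\Delta']$, where $\Delta'=(\Delta+\lambda)/\kappa\le1+L(6/5)^L$. Hence $P_L\ge200\Delta'$ for large $L$. Both $\Delta$ and $\kappa p_L$ are $o(\Lambda)$.

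For $1\le j\le J$, define
$$S_j=\min\{\xi\Lambda,\ m(3/2)^{\max(j-3,0)}\},\qquad \bar S_1=S_1,\qquad \bar S_j=\tfrac12(\bar S_{j-1}+S_j)\quad(j\ge2).$$
Choose $\xi\in[1,3/2]$ so that
$$\sum_{j=2}^J\bar S_j=J\Lambda.\tag{4}$$
This is possible by continuity. The left side is less than $J\Lambda$ when $\xi=1$. It equals $\sum_jS_j-\bar S_J$, which is at least $\frac32(3L-4)\Lambda\ge J\Lambda$ when $\xi=3/2$. The sequence $\bar S_j$ is nondecreasing, so $\bar S_J\ge\Lambda$.

**Points.** Each point outside the ballast has a site $\pi(i)$ and a coefficient $\gamma(i)\in[-\frac12,1]$.

- The *core* points at site $x$ are $x,x',x_1,\ldots,x_L$, all with $\gamma=1$. In this proof, "rung" refers to $x_1,\ldots,x_L$.
- *Group $x$*, the fuse at site $x$, has $J$ points with coefficients $1-S_j/\Lambda$.
- *Group $m+1$*, the gate, has $m$ points at site 1, all with $\gamma=0$.

These form a set $W$ of size $m(5L+3)$. Add $N=100|W|$ ballast points, so that $N\le\nu\le1.01N$ at every step considered below. Put $\mu=4\lambda N/m=o(\Lambda)$.

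For distinct $i,j\in W$, let $\delta=\delta_0-\beta$, where
$$\delta_0(i,j)=\Lambda-\gamma(i)\gamma(j)\big(\Lambda-d(\pi(i),\pi(j))\big),\tag{5}$$
and $\beta$ is zero except on the following pairs.

| Pair | $\beta$ |
|---|---|
| $i,j$ in the same group | $\Lambda(1-\gamma(i)\gamma(j))$, so that $\delta(i,j)=0$ |
| rungs $x_s,y_t$ | $\kappa\beta'(x_s,y_t)$, plus $\lambda$ if $x=y$ |
| $x'$ and a rung $x_t$ | $2\lambda$ |
| $x'$ and a point of group $x-1$ | $\lambda$ |
| a rung and a gate point | $\mu$ |

Note that $\delta_0(k,i)\ge\Lambda(1-|\gamma(k)|)\ge m$ whenever $k$ belongs to a group.

**The plan.** For $x=1,\ldots,m$, *cycle $x$* joins $x$ and $x'$ into a node $x_0$. It then joins the points of fuse $x$ one at a time, in order of increasing $S_j$, creating nodes with coefficients $1-\bar S_j/\Lambda$. After cycle $m$, the gate is joined into one node in any order.

Points of a group with equal coefficients are interchangeable. A group that has become one node is *spent*, and has $\gamma\in[-\frac12,0]$. Every planned join takes place within a site, between nodes with $\delta=0$. Thus $\delta=\delta_0-\beta$ remains valid when $\gamma$ and $\beta$ are averaged.

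**Distances to the ballast.** Each $i\in W$ has the same dissimilarity $f(i)$ to all ballast points. Fix numbers
$$m+\lambda/2<b_1<\cdots<b_{m+1}<m+\lambda.$$
Choose $f$ so that, initially, $r(x)=0$ for $x\in X$ and $r(k)=-b_y$ for $k$ in group $y$. Put $f(x')=f(x)$.

At the end of the plan there are $N'=N+m+1$ spectators, namely the ballast and the spent groups. The total dissimilarity $B(x)$ from $x_0$ to them is already determined. Put $F(x)=B(x)-B(1)$, so that $|F(x)|\le|W|\Delta+m\Delta+\lambda\le\kappa N'\Delta'$. Set $f(x_t)=f(x)-\omega(x_t)/N$, where
$$\omega(x_t)=\kappa N'p_t+2F(x)\mathbf 1_{t=L}+\tfrac\lambda2\mathbf 1_{x>1}-\mu .$$
Then $0.9\kappa Np_t\le\omega(x_t)=o(N\Lambda)$.

If the plan is followed, the total from $x_t$ to the spectators will be $B(1)+F(x)-\kappa N'p_t$ for $0\le t<L$, and $B(1)-F(x)-\kappa N'p_L$ for $t=L$. Between the nodes $x_t$ we will have $\delta+\lambda=\kappa(d'-\beta')$. After scaling by $1/\kappa$, this is the state of Lemma 4 for $d'$, up to additive constants.

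It remains to show that $\delta$ is admissible, that spent groups are left alone, and that every run follows the plan.

**Admissibility.** The function $\delta_0$ satisfies the triangle inequality. Indeed, the inequality is affine in each of the three coefficients, so it suffices to check $\gamma=\pm1$. There $\delta_0$ is $d$ between equal signs and $2\Lambda-d$ between opposite signs, and the inequality holds because $d$ is a metric and $\Delta\le\Lambda$.

Since $\beta\ge0$ and $\beta$ vanishes on pairs meeting $X$, admissibility holds within $W$. It holds for two ballast points when $K$ is large. We are left to prove that $f(i)\le f(x)+\delta(x,i)$ for $x\in X$ and $i\in W$.

If $i$ is a taxon or a group point, then $r(i)\le r(x)$, and so
$$N(f(i)-f(x))\le\sum_{j\in W}(\delta(x,j)-\delta(i,j))\le|W|\delta(x,i)+\sum_j\beta(i,j).$$
The last sum is zero for a taxon. For a fuse point it is at most $9L\Lambda\le9Lm^2$, while $\delta(x,i)\ge m$. For a gate point it is at most $m(L+1)\Lambda$, while $\delta(x,i)=\Lambda$. In each case it is at most $(N-|W|)\delta(x,i)$, as required.

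Any other point $i$, at site $y$, has $f(i)\le f(y)$ and $\delta(x,i)=d(x,y)$. Its inequality follows from the one for $y$.

**Spent groups are left alone.** We have $|\delta|\le2\Lambda$ on $W$, and all initial row sums on $W$ are $o(N\Lambda)$. Hence $N|f(i)|\le2\Lambda|W|+o(N\Lambda)$. These bounds on $\delta$ and $f$ survive averaging, so every node formed from $W$ has $|r|\le N\Lambda/20$.

A spent group has dissimilarity at least $\frac34\Lambda-o(\Lambda)$ to every other such node, which gives $Q\ge0.6N\Lambda$. Two core nodes have $\delta\le\Delta$, which gives $Q\le0.2N\Lambda$. While two core nodes remain, we may therefore ignore both the spent groups and the ballast.

**Every run follows the plan.** Define the *penalty* of a node by
$$\eta(i)=-r(i)-\sum_w\Lambda(1-\gamma(w)),$$
where $w$ ranges over the nodes created so far. Up to a common constant, $Q(i,j)$ equals $\nu\delta(i,j)+\eta(i)+\eta(j)$, which we now call the cost.

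Put $a_x(i)=\Lambda-\gamma(i)(\Lambda-d(x,\pi(i)))\ge0$. By (1) and (5), a planned join creating $w$ at site $x$ adds $\gamma(w)a_x(i)-\beta(i,w)$ to the penalty of each other node $i$. The penalty of $w$ is the mean penalty of its children minus $\Lambda(1-\gamma(w))$.

Let $\varphi$ be the sum of $\gamma(w)$ over the completed steps of the current cycle $x$. The terms $1,\,1-\bar S_2/\Lambda,\ldots,1-\bar S_J/\Lambda$ are nonincreasing, and their sum is zero by (4). So $\varphi\ge0$, and $\varphi$ returns to zero at the end of each cycle. As long as the plan has been followed, the penalties are as follows.

- A core node $i$ has penalty $\omega(i)+\sum_j\beta(i,j)+\varphi a_x(i)\ge0$. The sum is over current nodes, and $\omega=0$ except on rungs.
- A point $k$ of an untouched group $y$ has penalty $b_y+\varphi a_x(k)\ge b_y+\varphi m$.
- Just before the $j$-th join in fuse $x$, a node $k$ of that fuse has penalty $b_x+\Lambda(1-\gamma(k))-\sum_{i=2}^j\bar S_i$.

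Call a pair *special* if it is some $\{y,y'\}$ or lies within one group. The cost of $\{y,y'\}$ is at least $2m+\lambda g$, where $g$ is the current number of nodes in group $y-1$ (zero if $y=1$). Equality holds when $\varphi=0$.

Within fuse $x$, the planned pair has the two smallest penalties, uniquely up to interchangeable points. We compare the planned pair with the remaining special pairs in three cases.

1. At the start of the cycle, $\{x,x'\}$ costs at most $2m+\lambda$. Later pairs $\{y,y'\}$ cost $6m$, and pairs within groups cost at least $2b_1>2m+\lambda$.
2. At the first join of the fuse, $\varphi=1$ and the planned cost is $2b_x+2m<5m$. Later pairs $\{y,y'\}$ cost at least $6m$, and pairs in a later group $y$ cost at least $2b_y+2m$.
3. At join $j\ge2$, both planned nodes have penalty at most $b_x$. This uses $S_{j+1}\le\sum_{i=2}^j\bar S_i$, which follows by induction from $S_3=\bar S_2$ and $S_{j+1}-S_j\le S_j/2\le\bar S_j$. The other special pairs cost at least $\min(2m+2\lambda,\,2b_{x+1})>2b_x$.

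Now take a pair that is not special. Suppose first that fuse $x$ is being joined and contains one of the two nodes. Then $\delta\ge m-\lambda\ge1$, so the cost is at least $\nu$ plus the smallest penalty in the fuse. This exceeds the planned cost, since the second smallest penalty is at most $b_x+m<\nu$.

Otherwise both penalties are nonnegative, and we show that the cost exceeds $5m$. If neither node is a rung, then $\delta\ge1$ and the cost is at least $N$. A rung $x_t$ has penalty at least $0.9\kappa Np_t+4\lambda N$. Its dissimilarity to a rung $y_s$ is at least $-\lambda-\kappa\min(p_s,p_t)$, and to any other node at least $-2\lambda$. So a pair containing a rung costs at least $\lambda N>5m$. Hence all $m$ cycles follow the plan.

After cycle $m$, gate pairs cost $2b_{m+1}<5m$. All other pairs have the lower bounds just given, which hold for every $\nu\in[N,1.01N]$. Each gate join lowers the penalties inside the gate by $\Lambda$, and those outside by at most $\mu<\Lambda$. The gate is therefore joined completely, and Lemma 4 finishes the proof. □

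*Proof of Theorem 1(1).* Let $L=\max\{L_0,\lceil\log_{6/5}(\Delta/m)\rceil\}$, which is $O(\log(2+\Delta/m))$. If $m\ge2^L$, use Lemma 6. Otherwise $\log2\Delta=O(L)$, and we use Lemma 5. In both cases there are $O(mL)$ outliers, and Lemma 2 gives a $c$-distant metric. □

In both constructions the ballast attaches to the ingroup at the chosen root of $T$. The position of the root can thus be prescribed as well.

## 7 Small outgroups cannot force every topology

Both lower bounds use the same ingroup. Let $q=\lfloor m/2\rfloor$, $A=\{a_1,\ldots,a_q\}$ and $C=\{c_1,\ldots,c_q\}$, with one extra taxon if $m$ is odd. Put $y=1$ on $A$, $y=-1$ on $C$, and $y=0$ on the extra taxon. For $i\ne j$, let
$$d(i,j)=\tfrac{\Delta+1}2-\tfrac{\Delta-1}2\,y(i)y(j).$$
This is an additive metric, with distance 1 within each of $A$ and $C$, and distance $\Delta$ between them.

Let $T$ have all the cherries $\{a_i,c_i\}$, arranged so that $T$ has a rooting of height $h=\lceil\log_2m\rceil$. A taxon is *single* in a state if it has not yet been joined to anything.

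### 7.1 Arbitrary distances

*Proof of Theorem 2(2).* Fix a run that yields $T$ using $k$ outliers. By shifting and scaling, assume that $\delta(i,j)=-y(i)y(j)$ on $X$. If $k=0$, the first step joins two taxa of $A$ or two of $C$, which contradicts $T$. So $k\ge1$.

Call a node *pure* if it contains no outlier, and call a step pure if it creates a pure node. Extend $y$ to pure nodes by averaging. A *cherry step* joins single taxa $a_i$ and $c_i$.

While some cherry is untouched, a pure node with two or more taxa cannot split any cherry of $T$. By induction, each pure step that leaves some cherry untouched is either a cherry step or a join of two nodes with $y=0$. In both cases the new node has $y=0$.

We claim that a cherry step cannot immediately follow a pure step. Suppose that pure nodes $u,v$ are joined into $w$, and then $a_j,c_j$ are joined. Let $z(i)$ be the total dissimilarity from $i$ to the impure nodes, which these steps do not change. Let $\bar z$ be the mean of $z(a_j)$ and $z(c_j)$. A pure node has $r(i)=z(i)-y(i)Y+y(i)^2$, where $Y$ is the sum of $y$ over all pure nodes.

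At the first step, $Q(u,v)$ is at most the mean of $Q$ over $\{u,v\}\times\{a_j,c_j\}$. This gives $z(w)\ge\bar z+1$ if $y(u)=y(v)=0$, and $z(w)\ge\bar z+\nu$ if it is a cherry step. At the second step, $Q(a_j,c_j)$ is at most the mean of $Q(w,a_j)$ and $Q(w,c_j)$. This gives $\bar z\ge z(w)+\nu-1$, a contradiction.

Let $M$ be the number of impure steps. By the claim, there are at most $M+1$ cherry steps. For all but at most two cherries, the first step touching the cherry leaves another cherry untouched, and so is impure or a cherry step. Each such step is the first for at most one cherry. Hence $q-2\le2M+1$, and $M\ge(m-7)/4$.

We now bound $M$ from above. At most $k$ steps involve a node with no ingroup taxon, since each reduces the number of such nodes. Among the other steps, at most one creates a node containing all of $X$, and the rest correspond to distinct internal vertices of $T$.

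An impure step lies on a path from an outlier to the final vertex of the run. The corresponding vertices of $T$ therefore lie in a subtree spanned by $k+1$ points. This subtree is covered by $k+1$ root-to-leaf paths in the rooting of height $h$. These paths contain at most $5(k+1)$ vertices in the last five internal levels, and at most $2^{h-5}<m/16$ above them.

Thus $M\le6k+6+m/16$, which gives $k\ge m/32-2$. Together with $k\ge1$, this gives $k\ge m/96$. □

### 7.2 Metric distances

Fix a metric extension $\delta$ on $n$ points and a run that yields $T$. For a base point $a\in X$, we use the Farris transform, or Gromov product (see [5]):
$$\sigma(i,j)=\tfrac12\big(\delta(a,i)+\delta(a,j)-\delta(i,j)\big)\ge0.$$
Extend $\sigma$ to nodes by averaging, and put $\rho(i)=\sum_{j\ne i}\sigma(i,j)$. By Lemma 1, each step maximizes the *score* $\nu\sigma(i,j)-\rho(i)-\rho(j)$.

Step $t$ leads from state $t$ to state $t+1$ by joining $u_t$ and $v_t$. Write
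$$s_t=\sigma(u_t,v_t),\qquad R_t=\tfrac12(\rho_t(u_t)+\rho_t(v_t)),\qquad M_t=\nu_ts_t-2R_t,$$
so that $M_t$ is the largest score in state $t$.

We will show that $\sum_t R_t$ can only grow slowly. For $\theta\le\tau$, the nodes $u_\tau$ and $v_\tau$ are weighted averages of disjoint sets of nodes of state $\theta$. Let $\Phi(\theta,\tau)$ be the sum of the two corresponding averages of $\rho_\theta$. Put
$$b(\theta,\tau)=\frac{\Phi(\theta,\tau)}{\nu_\theta}-s_\tau,\qquad e(\theta,\tau)=\Phi(\theta,\tau)-\Phi(\theta+1,\tau)\quad(\theta<\tau).$$

**Lemma 7.**

1. *$b(\theta,\tau)\ge-M_\theta/\nu_\theta$, with equality if $\theta=\tau$.*
2. *$e(\theta,\tau)\ge0$ and $\sum_{\tau>\theta}e(\theta,\tau)\le2R_\theta$.*
3. *$b(\theta+1,\tau)\ge b(\theta,\tau)-2s_\theta/\nu_{\theta+1}$.*

*Proof.* For (1), average the scores in state $\theta$ of the pairs with one node in $u_\tau$ and one in $v_\tau$.

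Let $w$ be the node created at step $\theta$. Put $\rho_\theta(w)=R_\theta$ and $\epsilon(w)=s_\theta$, and put $\epsilon(i)=\sigma(i,w)$ for the other nodes of state $\theta+1$. By equation (1), $\rho_{\theta+1}=\rho_\theta-\epsilon$ and $\sum_i\epsilon(i)=R_\theta$.

Thus $e(\theta,\tau)=\sum_i\alpha_\tau(i)\epsilon(i)$, where $\alpha_\tau(i)$ is the weight of $i$ in $u_\tau$ or $v_\tau$. A weight halves at each join that involves it, so $\sum_\tau\alpha_\tau(i)\le2$. This proves part (2).

Since no score exceeds $M_\theta$, we have $\nu_\theta\epsilon(i)\le M_\theta+\rho_\theta(i)+R_\theta\le\rho_\theta(i)+\nu_\theta s_\theta$. Hence $e(\theta,\tau)\le\Phi(\theta,\tau)/\nu_\theta+2s_\theta$. Part (3) follows from the identity
$$b(\theta+1,\tau)-b(\theta,\tau)=\frac{\Phi(\theta,\tau)/\nu_\theta-e(\theta,\tau)}{\nu_{\theta+1}}.\tag{6}$$
□

We also need a fact about sequences.

**Lemma 8.** *Let $s_1,\ldots,s_J\ge0$ and $B>0$, and let $f\ge1$ of the indices be marked. Write $f(\theta,\tau)$ for the number of marked indices in $[\theta,\tau)$. Suppose that for every marked $\theta$ and unmarked $\tau>\theta$,*
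$$f(\theta,\tau)(s_\tau-B)\le8\sum_{\theta<t<\tau,\ t\text{ unmarked}}s_t .$$
*Then $s_\tau\le B\exp(1+8J/f)$ for every $\tau$ after the last marked index.*

*Proof.* For $z\ge B$, put $D_1(z)=0$ and
$$D_{t+1}(z)=\begin{cases}D_t(z)+z-B&\text{if $t$ is marked,}\\ \max(0,D_t(z)-8s_t)&\text{otherwise.}\end{cases}$$
Suppose that $\tau$ is unmarked and $D_\tau(z)>0$. The last $\theta<\tau$ with $D_\theta(z)=0$ is marked, and $D_\tau(z)=f(\theta,\tau)(z-B)-8\sum s_t$, with the same sum as in the hypothesis. It follows that $z>s_\tau$.

Fix $\tau$ after the last marked index, and suppose that $Y=s_\tau>B$. The integral $\int_B^YD_t(z)z^{-2}\,dz$ vanishes at $t=1$ and at $t=\tau$. A marked index raises it by at least $\ln(Y/B)-1$. An unmarked index with $s_t>0$ lowers it by at most $\int_{s_t}^\infty8s_tz^{-2}\,dz=8$, and one with $s_t=0$ leaves it unchanged. Hence $f(\ln(Y/B)-1)\le8J$. □

**Lemma 9.** *If $m\ge40$ and $\ell=\lfloor m/40\rfloor$, then $\Delta\le\ell\exp(21n/\ell)$.*

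*Proof.* Put $x=n/\ell\ge40$, and note that $q\ge20\ell$. Consider the first time at which $\ell$ steps have involved a single taxon of $A$, or $\ell$ steps have involved a single taxon of $C$. By symmetry assume the former, and call these $\ell$ steps *fresh*. Up to this time, each of $A$ and $C$ has lost at most $2\ell$ single taxa.

Choose the base point in $A$. A single taxon of $A$ then has $\sigma\le1$ with every node. While two of them remain, their score shows that $M_t\ge-2\nu_t$. At a fresh step, therefore,
$$s_t\le1,\qquad M_t\le\nu_t,\qquad 2R_t\le3\nu_t.\tag{7}$$

**A window of small joins.** Divide the fresh steps into classes $j\ge1$ according to $n2^{-j}<\nu_{t+1}\le n2^{1-j}$. Some class $j$ has $f\ge\ell2^{-j}$ members. Mark these steps, and put $U=n2^{-j}$. Renumber time so that state 0 follows the last marked step.

Let $I$ consist of all steps from the first marked step to step $5\ell-1$. Throughout $I$, at least $8\ell$ taxa of $A$ are single. Also $\nu_0\ge36\ell-2$, so $\nu_{5\ell}\ge\nu_0/2$. Thus $U/2<\nu_{t+1}\le2U$ on $I$, and $|I|/f\le2U/f\le2x$.

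Take $\theta<\tau$ in $I$ with $\theta$ marked. Lemma 7(1) gives $b(\theta,\tau)\ge-1$ and $b(\tau,\tau)\le2$. By (6), (7) and Lemma 7(1,2), a marked step $t$ changes $b$ by at least $(s_\tau-3n)/\nu_{t+1}$. Use Lemma 7(3) at the unmarked steps. Since $3\le3n/\nu_{\theta+1}$, we obtain
$$\sum_{t\in[\theta,\tau)\text{ marked}}\frac{s_\tau-6n}{\nu_{t+1}}\le\sum_{t\in[\theta,\tau)\text{ unmarked}}\frac{2s_t}{\nu_{t+1}}.$$
The denominators differ by a factor of at most four, so Lemma 8 applies with $B=6n$. For $0\le t<5\ell$, it gives
$$s_t\le Y:=6n\exp(1+16x),\qquad\text{and hence}\qquad M_t\le nY,\quad R_t\le nY.$$

**Growth after the window.** Put
$$Z_t=\ell nY+\sum_{0\le\theta<t}R_\theta,$$
so that $Z_{5\ell}\le6\ell nY$. Let $t_1>0$ be the first state in which at least $3\ell$ taxa of $C$ are not single. Choose $8\ell$ taxa of $A$ that are single in state 0, and call them *tracked*.

A node containing $a_i$ and $a_j$ must contain $c_i$ or $c_j$, because the run yields $T$. So a node with $g$ tracked taxa contains at least $g-1$ taxa of $C$. In each state $0\le t<t_1$, at least $5\ell$ nodes therefore contain tracked taxa. Their $\rho$-values total at most $Z_t$, since a single tracked taxon has $\rho\le n$ and a node created at step $\theta$ has $\rho\le R_\theta$.

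Consider a *round* of steps $t\le\tau<t'$, where $t=j\ell<t_1$, $j\ge5$ and $t'=\min(t+\ell,t_1)$. At least $3\ell$ of those nodes are untouched during the round. Two of them have $\rho$-values totalling at most $Z_t/\ell$, and these values cannot increase. Hence $M_\tau\ge-Z_t/\ell$ throughout the round.

Let $S$ be the sum of $s_\tau$ over the round, and put $E(\tau)=\sum_{0\le\theta<t}e(\theta,\tau)$. Since $\nu_0=\nu_t+t$, parts (1) and (3) of Lemma 7 give
$$\frac{ts_\tau-M_0-E(\tau)}{\nu_t}\le b(t,\tau)\le\frac{Z_t/\ell+2S}{\nu_\tau}.$$
We have $\nu_t\le2\nu_\tau$ and $M_0\le Z_t/\ell$, so
$$ts_\tau\le3Z_t/\ell+E(\tau)+4S.$$
Sum over the round, using $\sum_\tau E(\tau)\le2Z_t$ from Lemma 7(2). This gives $S\le5Z_t/((j-4)\ell)$. As $2R_\tau=\nu_\tau s_\tau-M_\tau$ and $j\le x$,
$$Z_{t'}\le Z_t+\tfrac12(nS+Z_t)\le\frac{4x}{j-4}\,Z_t.$$
Over any number $g$ of consecutive rounds starting at $j=5$, these factors multiply to $(4x)^g/g!\le\exp(4x)$. Therefore
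$$Z_{t_1}\le6\ell nY\exp(4x).\tag{8}$$
This also holds if $t_1\le5\ell$.

**The growth that is needed.** Between states 0 and $t_1$, at least $\ell$ taxa of $C$ cease to be single. When one of them is joined, at least $17\ell$ others are still single, and it has $\sigma=\Delta-\frac12\ge\Delta/2$ with each. It thus contributes at least $4\ell\Delta$ to $R_\tau$ at that step.

Hence $Z_{t_1}\ge4\ell^2\Delta$. Comparing with (8),
$$\Delta\le9x^2\ell\exp(1+20x)\le\ell\exp(21x).\qquad□$$

*Proof of Theorem 1(2).* Suppose that a metric extension with $k$ outliers yields $T$. Section 7.1 gives $k\ge m/96$, so $n\le97k$. If $\Delta\ge m$, then Lemma 9 and $m/80\le\ell\le m$ also give
$$97k\ge n\ge\frac m{1680}\ln\frac\Delta m.$$
Together these bounds give $k=\Omega(m\log(2+\Delta/m))$. □

## 8 Conclusions

The triangle inequality does not make outgroup rooting safe for neighbour joining. An arbitrarily distant metric outgroup can dictate the topology of any metric ingroup. What the inequality changes is the size of the outgroup required, which is $\Theta(m)$ in the worst case for arbitrary distances and $\Theta(m\log(2+\Delta/m))$ for metrics.

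The constants in Theorem 1 are large, and we have not tried to optimize them. For arbitrary distances, the best constant lies between $1/96$ and $1/2$. Unlike the outgroups of [1], ours are not required to be additive among themselves. We do not know whether Theorem 1 holds with that further requirement.
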